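# Fast Exact Node Separation with a Fixed Order and a Common Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The node overlap removal method of Dwyer, Marriott and Stuckey solves, in each dimension, a least-squares problem subject to separation constraints. They observed that their exact solver does less work when it must also preserve the orthogonal ordering of the nodes. We ask whether the ordering can be exploited in the worst case, and show that it can when all gaps are equal. Given $n$ totally ordered variables with positive weights and arbitrary desired values, and $m$ separation constraints with a common gap, we find the exact optimum deterministically in $O(m+n\log^2 n)$ arithmetic operations. The best earlier strongly polynomial bound that we know of is $O(m+n^4\log n)$. For congruent nodes with distinct coordinates, each pass of the order-preserving method can therefore be solved optimally in $O(n\log^2 n)$ time, however heavily the nodes overlap. If the ordering is dropped, or the gaps may vary by a factor $1+\varepsilon$, the constraint problem contains minimum-weight bipartite vertex cover.

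**Keywords:** layout adjustment, separation constraints, orthogonal ordering, dynamic programming

## 1 Introduction

A layout computed for points usually has to be adjusted once the points are replaced by boxes. The adjustment should move the nodes little, and it is often required to keep their left-to-right and bottom-to-top orders, the *orthogonal ordering* of Misue et al. [2]. Minimizing displacement under this requirement is NP-hard [4], although it becomes a linear program for diamond-shaped symbols [5]. Marriott et al. [3] replace the problem by two convex ones, a horizontal pass and a vertical pass. Dwyer, Marriott and Stuckey [1] call the problem in each pass *variable placement with separation constraints* (VPSC). They give a fast heuristic that merges variables into blocks, and an exact method that also splits blocks but has no polynomial bound.

Their experiments contain an unexplained observation. Adding the ordering constraints slowed a general quadratic programming package, yet reduced the splitting done by their own solver. This suggests a question that does not seem to have been studied: *does the ordering allow the exact optimum to be found about as fast as the heuristic solution?*

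Known results do not answer it. The dual of VPSC is a flow problem with quadratic costs, which Végh's algorithm [6] solves exactly in $O(n^4\log n)$ operations when there are $O(n)$ constraints. Convex flow methods [7] take almost linear time, but they work to a prescribed accuracy on data of bounded magnitude. Exact near-linear algorithms are known for related problems on paths and trees [8, 9]. Our constraint graphs are not of this kind: they contain grids, for which the classical exact bound is quadratic even when all gaps are zero [10, 11]. The closest constraint system is that of Hanaka et al. [12], who minimize total absolute displacement subject to $y_i\le y_{i+1}$ and $y_{i+k}\le y_i+1$ in $O(n^2\log n)$ time.

Our main result is an $O(m+n\log^2 n)$ algorithm for ordered VPSC with positive weights and a common gap. It covers the vertical pass whenever the nodes have equal height, as single-line labels do. It also accepts upper bounds with the same gap, and so solves the least-squares counterpart of the problem in [12]. The desired values need not respect the ordering, so the algorithm can serve as the projection step of constrained layout methods such as [13].

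Two smaller results accompany it. For congruent nodes we generate the horizontal constraints without the bounded-overlap assumption of [1]. We also show that relaxing either the ordering or the common gap brings in a bipartite minimum cut problem.

Several ingredients are borrowed. Decomposing a convex objective by level sets is standard in isotonic regression [10, 11, 14]. Our exchange argument is that of Topkis [15]. We store envelopes in concatenable trees [16], made persistent by path copying [17]. Splicing such trees in a dynamic program is folklore, as is the two-stack method for sliding windows. Related exchange arguments arise for fixed-link paths in Monge graphs, recently solved in $O(n\log n)$ time [18], but there the cost of a link does not depend on its position in the path. Our contribution is to show that a fixed order and a common gap reduce VPSC to a recurrence that can be solved for all real levels at once.

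## 2 Background

Node $v$ is a rectangle initially centred at $(x_v^0,y_v^0)$. The method of [1, 3] generates horizontal separation constraints and minimizes $\sum_v(x_v-x_v^0)^2$ subject to them. It then does the same vertically, using the new $x$-coordinates. In the order-preserving variant, each pass also keeps the initial order of its coordinate. If the nodes have the same size in that coordinate, rescaling gives the following problem with $R=\emptyset$.

**Ordered uniform VPSC.** We are given weights $w_i>0$, desired values $d_i\in\mathbb R$, and two sets $S,R$ of pairs $(i,j)$ with $1\le i<j\le n$. Minimize $\sum_i w_i(y_i-d_i)^2$ subject to

$$y_1\le\dots\le y_n,\qquad y_i+1\le y_j\quad((i,j)\in S),\qquad y_j\le y_i+1\quad((i,j)\in R).$$

Put $m=|S|+|R|$. A feasible instance has a unique optimum. Running times count arithmetic operations, comparisons and pointer operations.

*Example 1.* Take unit weights, $d=(0,\,0.1,\,0.4,\,0.5)$, $S=\{(1,2),(2,4)\}$ and $R=\emptyset$. The heuristic *satisfy_VPSC* of [1] merges all four variables and returns $(-0.75,\,0.25,\,0.25,\,1.25)$, of cost $1.17$. The optimum is $(-0.8,\,0.2,\,0.4,\,1.2)$, of cost $1.14$. So the ordering does not make the heuristic exact.

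Nor does it make the problem one-dimensional. Let $S$ consist of the pairs $(i,i+k)$, write the variables in rows of length $k$, and subtract from each its row number. The constraints become those of isotonic regression on a grid, together with one constraint of gap $-1$ from the end of each row to the start of the next. These extra constraints wind the grid around a cylinder, and no further translation of the variables makes all gaps zero.

## 3 Generating Non-Overlap Constraints

The vertical sweep of [1] takes $O(n\log n)$ time and generates at most $2n$ constraints on any input [1, Theorem 3]. The bound for the horizontal sweep depends on how many nodes overlap a single node. We remove this dependence for congruent nodes.

Let every node have width $s_x$ and height $s_y$. Define

$$olap_x(u,v)=s_x-|x_u^0-x_v^0|,\qquad olap_y(u,v)=s_y-|y_u^0-y_v^0|.$$

When the horizontal sweep opens a node $v$, it walks left through the open nodes. It records each pair $(u,v)$ with $olap_x\le olap_y$, and stops after the first with $olap_x\le0$. It then does the same to the right. A recorded pair becomes a constraint unless a later node lying between the two is recorded with both. We break ties so that nodes which merely touch vertically are never open together.

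**Theorem 1.** *For $n$ congruent nodes with distinct initial $x$-coordinates, we can compute in $O(n\log n)$ time at most $n$ separation constraints that are equivalent, given the horizontal ordering constraints, to those of the horizontal sweep.*

*Proof.* See Appendix B.

## 4 Solving Ordered Separation Constraints

We describe a nondecreasing placement $y$ by its *profile* $\pi(\lambda)=|\{i:y_i\le\lambda\}|$. The constraint $y_i+1\le y_j$ says that, for every $\lambda$, $\pi(\lambda)\ge j$ implies $\pi(\lambda-1)\ge i$. The constraint $y_j\le y_i+1$ is the converse implication. For $0\le b\le n$ put

$$P(b)=\max\big(\{0\}\cup\{i:(i,j)\in S,\ j\le b\}\big),$$
$$Q(b)=\min\big(\{b\}\cup\{i-1:(i,j)\in R,\ j>b\}\big).$$

Both functions are nondecreasing and can be tabulated in $O(n+m)$ time. A placement is feasible exactly when

$$P(\pi(\lambda))\le\pi(\lambda-1)\le Q(\pi(\lambda))\qquad\text{for all }\lambda\in\mathbb R.\tag{1}$$

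We call the integer interval $[P(b),Q(b)]$ the *window* of $b$. An index $b$ is *free* if $Q(b)=b$, that is, if no $(i,j)\in R$ has $i\le b<j$. Write

$$W_b=\sum_{i\le b}w_i,\qquad A_b=\sum_{i\le b}w_id_i,\qquad g_b(\lambda)=A_b-\lambda W_b .$$

An instance specified by nondecreasing $P,Q$ and condition (1) is *normal* with bound $U$ if:

- **(N1)** $P(0)=Q(0)=0$, $Q(n)=n$, and every $b\ge1$ has $P(b)\le Q(b)\le b$ and $P(b)<b$;
- **(N2)** $A_b\ge0$ for every free $b$;
- **(N3)** the optimum has $y_n<U$.

**Lemma 1.** *In $O(n+m)$ time we can either detect that an ordered uniform VPSC instance is infeasible, or reduce it to independent normal instances with $U=3n^2$ and at most $n$ variables in total.*

*Proof.* See Appendix B.

From now on the instance is normal. Condition (1) links only levels that differ by an integer, which suggests following a profile downwards in unit steps. A *descent* from $b$ is a sequence $\beta_0=b,\beta_1,\beta_2,\dots$ that is eventually zero, with each $\beta_{k+1}$ in the window of $\beta_k$. Define

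$$cost(\beta,\lambda)=\sum_{k\ge0}g_{\beta_k}(\lambda-k),\qquad V_b(\lambda)=\min_{\beta_0=b}cost(\beta,\lambda).$$

The *envelope* of an interval $I$ of indices is the function $\min_{a\in I}V_a$. Its *label* at $\lambda$ is the largest index attaining the minimum. Let $M_b$ be the envelope of the window of $b$, and let $\arg_b(\lambda)$ be its label. Then $V_0=0$ and

$$V_b(\lambda)=g_b(\lambda)+M_b(\lambda-1).\tag{2}$$

When $b$ is free, $V_b$ appears on both sides of (2). To separate this dependence, for $b\ge1$ let $L_b$ be the envelope of $[P(b),\min(Q(b),b-1)]$, and put

$$T_b(\lambda)=g_b(\lambda)+L_b(\lambda-1).$$

This is the least cost of a descent from $b$ with $\beta_1<b$. The algorithm rests on the following single-crossing property.

**Lemma 2.** *For $a<b$, the functions $V_a-V_b$ and $V_a-T_b$ are continuous and increase at rate at least $W_b-W_a>0$.*

*Proof.* See Appendix A.

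Suppose that every index in $I$ is smaller than every index in $J$. The difference of their envelopes is $\min_{a\in I}\max_{b\in J}(V_a-V_b)$. It is continuous and increases at rate at least $\min_i w_i$, so it has exactly one zero $\tau$. The envelope of $I\cup J$, with its labels, is therefore that of $I$ on $(-\infty,\tau)$ followed by that of $J$ on $[\tau,\infty)$. We call this operation a *splice*. For the same reason, $L_b-T_b$ has exactly one zero.

**Lemma 3.** *Let $b\ge1$ be free, and let $\tau_b$ be the zero of $L_b-T_b$. Then $\tau_b\ge0$, and $\arg_b(\lambda)=b$ exactly when $\lambda\ge\tau_b$. Moreover, $V_b=T_b$ on $(-\infty,\tau_b+1)$, and for every integer $k\ge1$,*

$$V_b(\lambda)=V_b(\lambda-k)+\sum_{r=0}^{k-1}g_b(\lambda-r)\qquad(\lambda\ge\tau_b+k).\tag{3}$$

*Proof.* See Appendix A.

The sum in (3) is a linear function of $\lambda$ with a closed form. Thus the part of $V_b$ on $[\tau_b+k,\tau_b+2k)$ is a shifted copy of the part on $[\tau_b,\tau_b+k)$, plus a linear function. The procedure *extend* applies this for $k=1,2,4,\dots$ until it has built $V_b$ up to $U$.

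Figure 1 gives the algorithm. To recover the placement it uses the thresholds

$$t(i,j)=\inf\{\lambda:\arg_j(\lambda)\ge i\}\in[-\infty,\infty].$$

```
procedure solve_ordered(P, Q, w, d)
  V[0] := 0
  for b := 1, ..., n do
      L[b] := envelope(P(b), min(Q(b), b-1))
      T[b](λ) := g[b](λ) + L[b](λ-1)
      if Q(b) < b then
          V[b] := T[b];  M[b] := L[b]
      else
          τ := the zero of L[b] - T[b]
          V[b] := extend(T[b], τ)
          M[b] := splice(L[b], V[b])
  for i := n, ..., 1 do
      y[i] := min( t(i,i), min over j > i of max(y[j] - 1, t(i,j)) )
  return y
```

**Fig. 1.** Algorithm for a normal instance. Each $V_b$ is given the label $b$ once it is built.

*Example 2.* In Example 1 every index is free, and $P(1),\dots,P(4)=0,1,1,2$. For $\lambda\le1$ we obtain

$$V_1=-\lambda,\qquad V_2=1.1-3\lambda,\qquad V_3=1.5-4\lambda,\qquad V_4=5.1-7\lambda,$$

and the last three formulas remain valid up to $\lambda=1.4$. Hence $\tau_1,\dots,\tau_4=0,\ 0.55,\ 0.5,\ 1.2$. The second loop first sets $y_4=t(4,4)=1.2$. Since $V_2$ and $V_3$ cross at $0.4$, we have $t(3,4)=0.4$ and $y_3=\min(0.5,\max(0.2,0.4))=0.4$. Finally $y_2=y_4-1=0.2$ and $y_1=y_2-1=-0.8$.

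**Theorem 2.** *On a normal instance, solve_ordered returns the optimum.*

*Proof.* See Appendix A.

The functions are piecewise linear, but writing out all their pieces would be too slow. Instead we store them in balanced trees that share subtrees. Each function has only polynomially many pieces, so the trees have logarithmic height. There are $O(n)$ splices and extensions, and each takes $O(\log^2 n)$ time.

**Theorem 3.** *Ordered uniform VPSC can be solved exactly, or found infeasible, by a deterministic algorithm in $O(m+n\log^2 n)$ time. On rational input all intermediate numbers have polynomial size.*

*Proof.* See Appendix B.

The conclusion of [1] proposes adding the width and height of the bounding box to the objective. Since the desired values may be unsorted, we can handle this as well.

**Theorem 4.** *Suppose that $n$ nodes have distinct initial $x$-coordinates and distinct initial $y$-coordinates. If they have a common height, the order-preserving vertical pass of [1] can be generated and solved optimally in $O(n\log^2 n)$ time. If they are congruent, so can both passes. This remains true if each pass minimizes the extent of the drawing plus $\gamma>0$ times the squared displacement.*

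*Proof.* Generate the constraints as in Section 3 and apply Theorem 3. With a fixed order and a common size, the extent is $y_n-y_1$ plus a constant. Completing squares absorbs this term by raising $d_1$ and lowering $d_n$, each by $1/(2\gamma)$. ∎

Optimality here refers to each pass. We make no claim about the optimum of the nonconvex two-dimensional problem.

## 5 Dropping an Assumption

Both the ordering and the common gap were needed to obtain (1). The next result indicates what removing either would involve.

**Theorem 5.** *Minimum-weight vertex cover in a bipartite graph with positive weights reduces in linear time to each of the following:*

1. *VPSC with all gaps equal to 1 and no ordering constraints;*
2. *VPSC with ordering constraints, increasing desired values and all other gaps in $[1,1+\varepsilon]$, for any given $\varepsilon>0$.*

*Proof.* See Appendix B.

Extending Theorem 3 to either class would thus solve this minimum cut problem, with real weights, in $O(m+n\log^2 n)$ operations. We know of no such algorithm. Theorem 5 is a reduction rather than a lower bound, and its constraint systems need not be outputs of the sweep.

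## 6 Conclusion

With a common gap, the ordering constraints let us compute the exact optimum of VPSC within a logarithmic factor of the time bound that [1] gives for its heuristic. For congruent nodes this holds for both passes, with no limit on the amount of overlap. The results are theoretical, and we have not implemented the algorithm.

We leave open whether the second logarithm can be removed, and whether near-linear time is possible when all gaps are small integer multiples of one unit. Our implementation uses the linearity of $g_b$, so it does not cover the absolute-displacement objective of [12].

# APPENDIX

## A Profiles and optimal solutions

By (N1), iterating $P$ gives a descent from every $b$. For fixed $\lambda$ and every $c\ge1$, we have $g_c(\lambda-k)\to+\infty$ as $k\to\infty$. Hence only finitely many descents cost less than any given bound, and the minima defining $V_b$ and $T_b$ are attained.

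The cost of a descent $\beta$ is linear in $\lambda$, with slope $-\sum_kW_{\beta_k}\le0$. Thus $V_b$, $T_b$ and all envelopes are finite, concave and nonincreasing. In particular they are continuous.

**Proof of Lemma 2.** Let $\lambda'=\lambda+\delta$ with $\delta>0$. Choose a descent $\alpha$ attaining $V_a(\lambda')$ and a descent $\beta$ attaining $V_b(\lambda)$.

Since $P$ and $Q$ are nondecreasing, the termwise minimum $\alpha\wedge\beta$ is a descent from $a$, and the termwise maximum $\alpha\vee\beta$ is a descent from $b$. At any one level, their costs have the same sum as those of $\alpha$ and $\beta$. Therefore

$$
\begin{aligned}
V_a(\lambda)+V_b(\lambda')
&\le cost(\alpha\wedge\beta,\lambda)+cost(\alpha\vee\beta,\lambda')\\
&=cost(\alpha,\lambda')+cost(\beta,\lambda)-\delta\sum_k\big(W_{\max(\alpha_k,\beta_k)}-W_{\alpha_k}\big)\\
&\le V_a(\lambda')+V_b(\lambda)-\delta(W_b-W_a).
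\end{aligned}
$$

This proves the claim for $V_a-V_b$. For $V_a-T_b$, choose $\beta$ attaining $T_b(\lambda)$. Then $\beta_1<b$ and $\alpha_1\le a<b$, so $\alpha\vee\beta$ is admissible for $T_b$, and the same calculation applies. ∎

**Proof of Lemma 3.** Let $\tau$ be the zero of $L_b-V_b$. Below $\tau$ we have $M_b=L_b$ and $\arg_b<b$. From $\tau$ onwards we have $M_b=V_b$ and $\arg_b=b$.

By (2), $V_b=T_b$ below $\tau+1$, and $V_b(\lambda)=g_b(\lambda)+V_b(\lambda-1)$ for $\lambda\ge\tau+1$. In particular $T_b(\tau)=V_b(\tau)=L_b(\tau)$, so $\tau=\tau_b$. Iterating gives (3).

Finally, $g_b(\tau)=L_b(\tau)-L_b(\tau-1)\le0$, because $L_b$ is nonincreasing. Hence $\tau\ge A_b/W_b\ge0$ by (N2). ∎

**Proof of Theorem 2.** We construct a feasible placement, prove it optimal, and show that the algorithm returns it.

*Monotonicity of the labels.* If $P(b)<i\le Q(b)$, splice the envelopes of $[P(b),i-1]$ and $[i,Q(b)]$. This shows that

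$$\arg_b(\lambda)\ge i\iff\lambda\ge t(i,b).\tag{4}$$

For other $i$, (4) holds with $t(i,b)=\pm\infty$. Hence $\arg_b$ is nondecreasing and right-continuous in $\lambda$.

It is also nondecreasing in $b$. Suppose that $b<b'$ but $a=\arg_b(\lambda)>a'=\arg_{b'}(\lambda)$. Then

$$P(b)\le P(b')\le a'<a\le Q(b)\le Q(b'),$$

so both indices lie in both windows. The choice of $a$ gives $V_a(\lambda)\le V_{a'}(\lambda)$, which contradicts the choice of $a'$ as the largest minimizer.

*The placement.* Put $\pi(\lambda)=n$ for $\lambda\ge\tau_n$, and extend $\pi$ downwards by

$$\pi(\lambda)=\arg_{\pi(\lambda+1)}(\lambda).\tag{5}$$

By Lemma 3, (5) also holds for $\lambda\ge\tau_n$. Induction on $k$, using the properties of the labels just proved, shows that $\pi$ is nondecreasing and right-continuous on $[\tau_n-k,\infty)$.

For $\lambda<0$ and $b\ge1$ we have $\arg_b(\lambda)<b$. This follows from Lemma 3 if $b$ is free, and from $Q(b)<b$ otherwise. So $\pi$ vanishes for all sufficiently negative $\lambda$. Thus $\pi$ is the profile of the placement

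$$y_i=\min\{\lambda:\pi(\lambda)\ge i\}.$$

It satisfies (1) by (5), so $y$ is feasible.

*Optimality.* Let $z$ be any feasible placement, with profile $\rho$. Choose $K$ so large that all coordinates of $y$ and $z$ lie in $(-K,K-1)$. Then

$$\int_{-K}^{K}g_{\rho(\lambda)}(\lambda)\,d\lambda=\sum_i\int_{z_i}^Kw_i(d_i-\lambda)\,d\lambda=\frac12\sum_iw_i(z_i-d_i)^2-\frac12\sum_iw_i(K-d_i)^2.\tag{6}$$

By (1) and (2),

$$g_{\rho(\lambda)}(\lambda)\ge V_{\rho(\lambda)}(\lambda)-V_{\rho(\lambda-1)}(\lambda-1),\tag{7}$$

and by (5) equality holds throughout when $\rho=\pi$. The integral of the right side of (7) over $[-K,K]$ telescopes to

$$\int_{K-1}^KV_n-\int_{-K-1}^{-K}V_0,$$

which does not depend on $z$. By (6), the cost of $y$ is at most that of $z$.

*Recovery.* Fix $i$. For $j\ge i$, let $\lambda=\max(y_j-1,t(i,j))$ and suppose it is finite. Then $\pi(\lambda+1)\ge j$, so (4) and (5) give $\pi(\lambda)\ge\arg_j(\lambda)\ge i$. Hence

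$$y_i\le\max(y_j-1,t(i,j))\qquad(j\ge i).$$

For $j=i$ this forces $y_i\le t(i,i)$.

Conversely, take $j=\pi(y_i+1)\ge i$. Then $y_j-1\le y_i$. Also $\arg_j(y_i)=\pi(y_i)\ge i$, so $t(i,j)\le y_i$. Thus one of the upper bounds is attained, and $y_i$ is given by the formula in Figure 1. ∎

## B Proofs

**Proof of Theorem 1.** Number the nodes by increasing $x^0$. Let $X$ be the set of pairs $i<j$ with $olap_y(i,j)>0$ and $olap_x(i,j)\le olap_y(i,j)$. Under the ordering, the constraint for $(i',j')$ implies the one for $(i,j)$ whenever $i\le i'<j'\le j$.

Every recorded pair belongs to $X$. Conversely, let $(i,j)\in X$ and consider the walk from whichever of the two nodes opens later. It either records $(i,j)$ or stops after recording a pair nested inside it. A recorded pair is discarded only in favour of strictly nested pairs. By induction on $j-i$, some generated pair is nested in $(i,j)$ or equal to it. Hence the generated constraints are equivalent to those of $X$.

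It suffices to keep, for each $i$, the least $j$ with $(i,j)\in X$. Put $\kappa=s_y-s_x$ and $\delta=|y_j^0-y_i^0|$. The eligible nodes $j$ form three classes:

- $\delta\le\kappa$ and $x_j^0>x_i^0$;
- $\kappa<\delta<s_y$, $\ y_j^0\ge y_i^0$ and $x_j^0-y_j^0\ge x_i^0-y_i^0-\kappa$;
- $\kappa<\delta<s_y$, $\ y_j^0<y_i^0$ and $x_j^0+y_j^0\ge x_i^0+y_i^0-\kappa$.

In the last two classes $x_j^0-x_i^0\ge\delta-\kappa>0$, so $j>i$ is automatic.

Each class asks for the least index among nodes whose $y^0$ lies in an interval and whose key passes a threshold. The key is $x^0$, $x^0-y^0$ or $x^0+y^0$. For each key, process nodes and queries by decreasing key and threshold, inserting the nodes into a range-minimum tree ordered by $y^0$. This takes $O(n\log n)$ time. ∎

**Proof of Lemma 1.** *Splitting.* Compute the lower convex hull of the points $(W_c,A_c)$ with $c$ free. They are already sorted, so this takes linear time. The slope between the points for $c<c'$ is the weighted mean of $d_{c+1},\dots,d_{c'}$.

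Cut the sequence of variables at every hull vertex where the slope increases by at least $2n$. Discard the constraints that cross a cut. None of these belongs to $R$, since the cuts are at free indices.

Consider a feasible part whose first and last hull slopes are $\sigma$ and $\sigma'$. Then $\sigma'-\sigma\le2n(n-1)$. We claim that its optimum lies in

$$[\sigma-(n-1),\ \sigma'+(n-1)].\tag{8}$$

Divide the optimum into maximal runs in which consecutive values differ by at most 1. No pair of $R$ joins different runs, so the run boundaries are free. All other constraints between runs are slack. Each run can therefore be translated slightly in either direction, so its weighted mean position equals its weighted mean desired value.

By the hull property, this mean is at least $\sigma$ for the first run and at most $\sigma'$ for the last. A run spans a distance of at most $n-1$, which proves (8).

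By (8), the optima of consecutive parts are at least 2 apart. They satisfy all discarded constraints, so together they form the optimum of the whole instance. Now treat each part as an instance of its own, and subtract $\sigma$ from its desired values. The hull property gives (N2). If the part is feasible, (8) gives (N3) with $U=3n^2$.

*Removing unusable indices.* Within a part, call $0$ *live*, and call $b>0$ live if its window contains a live index smaller than $b$. Prefix counts determine the live indices in linear time.

Every value of a feasible profile is live. Indeed, if the profile first takes the value $b>0$ at $\lambda$, its value at $\lambda-1$ is smaller and lies in the window of $b$, so induction applies. If the last index is not live, we therefore report infeasibility.

Otherwise, every feasible placement has $y_b=y_{b+1}$ whenever $b$ is not live. Merge these variables, adding their weights and taking the weighted mean of their desired values. This changes the objective by a constant, and leaves $A_b$, $W_b$ and freeness unchanged at live indices.

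Restrict the windows to live indices and renumber. Their endpoints remain nondecreasing, and (N1) holds. The part is then feasible. To see this, take any descent $\beta$ from the last index, and give the profile the value $\beta_0$ on $[0,\infty)$ and $\beta_k$ on $[-k,-k+1)$. This satisfies (1). ∎

**Proof of Theorem 3.** By Lemma 1 and Theorem 2, it suffices to run Figure 1 on a normal instance in $O(nh^2)$ time, where $h=\log(n+U)$. We store the functions only on $(-\infty,U)$. This is enough, because their values there depend on no values further right. By (N3), a threshold $t(i,j)\ge U$ may be treated as $+\infty$.

*Representation.* A function is a sequence of pieces. Each piece has a nonempty interval closed on the left (or unbounded on the left), a linear function and a label. We keep the pieces in an AVL tree.

A tree node may carry a *tag* for its whole subtree. A tag replaces $f(\lambda)$ by $f(\lambda-s)+\ell(\lambda)$, where $s$ is an integer and $\ell$ is linear, and it may also overwrite the labels. Two tags compose into one in constant time.

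No node is modified after its creation. An operation copies the nodes it changes, and passes their tags to fresh copies of their children. Its arguments therefore remain available, and a tree may be joined to a tagged copy of itself. Applying a tag takes constant time. Evaluating, cutting at a point and joining take time logarithmic in the number of pieces represented.

*Number of splices.* Both endpoints of the interval defining $L_b$ are nondecreasing in $b$. Maintain this interval as a front part followed by a back part. Store the envelope of each suffix of the front, and the envelope of the whole back.

Appending an index to the back costs one splice. To remove an index when the front is empty, first make the back the new front and compute its suffix envelopes. Each index takes part in this at most once. One more splice gives $L_b$, and at most one more gives $M_b$. Hence there are $O(n)$ splices, and $O(n)$ zeros are computed in all.

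*Number of pieces.* Let $Z$ consist of $U$ and the computed zeros below $U$. Every finite piece endpoint has the form $\tau+k$ with $\tau\in Z$ and $k$ an integer.

Forming $T_b$ shifts endpoints by 1. The procedure *extend* doubles only while $\tau_b+k<U$, and $\tau_b\ge0$, so it creates endpoints only in $[0,2U]$. By induction, every endpoint present in iteration $b$ has either $0\le k\le b$ or $\tau+k\in[0,2U]$. Each function therefore has $O(n(n+U))$ pieces, and each tree operation takes $O(h)$ time.

*Finding a zero.* Suppose that $f_1-f_2$ is continuous and strictly increasing. Search the tree of $f_1$ for its last piece whose left endpoint is $-\infty$ or satisfies $f_1\le f_2$. Each comparison evaluates $f_2$ once. Search the tree of $f_2$ in the same way.

If the zero is below $U$, both pieces contain it and overlap to its right, so their slopes differ and their intersection is the zero. Otherwise both are last pieces, and their lines meet at or beyond $U$. A zero, and hence a splice, thus costs $O(h^2)$ time.

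A call to *extend* performs $O(h)$ taggings, cuts and joins, so it also costs $O(h^2)$. The first loop of Figure 1 therefore takes $O(nh^2)$ time.

*The second loop.* The labels of $M_j$ are nondecreasing from left to right, so one tree search finds $t(i,j)$ in $O(h)$ time. For fixed $i$, the sequence $y_j-1$ is nondecreasing in $j$. The sequence $t(i,j)$ is nonincreasing, because $\arg_j$ is nondecreasing in $j$. Binary search finds the minimum of their maximum in $O(h^2)$ time.

*Size of the numbers.* Each stored linear function or tag is composed from $O(nh)$ tags arising from (2) and (3). Its coefficients are integer combinations of the $A_b$ and $W_b$, with polynomially bounded multipliers. Each endpoint is an integer plus a quotient of two such combinations. Lemma 1 introduces only sums, weighted means and one translation per part. All numbers therefore have polynomial size. ∎

**Proof of Theorem 5.** Let the graph have sides $X$ and $Y$ and vertex weights $w_v>0$.

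(1) Give variable $y_v$ weight $w_v$ and desired value 0. For each edge $ij$ with $i\in X$ and $j\in Y$, require $y_i+1\le y_j$. Put $u_i=-y_i$ on $X$ and $u_j=y_j$ on $Y$. The problem is to minimize $\frac12\sum_v w_vu_v^2$ subject to $u_i+u_j\ge1$ on every edge.

At the optimum there are Lagrange multipliers $f_{ij}\ge0$, supported on tight edges, whose sum at each vertex $v$ is $w_vu_v$. In particular $u_v\ge0$. A vertex with $u_v>0$ lies on a tight edge, so also $u_v\le1$. The set

$$C=\{i\in X:u_i\ge\tfrac12\}\cup\{j\in Y:u_j>\tfrac12\}$$

is a vertex cover containing exactly one end of each tight edge.

Let $f'_{ij}=f_{ij}/\max(u_i,u_j)$. The sum of $f'$ at any vertex $v$ is at most $w_v$, with equality for $v\in C$. Every cover therefore has weight at least $\sum f'_{ij}=w(C)$, so $C$ is a minimum-weight cover.

(2) Number the vertices $1,\dots,n$ with $X$ first. Put $\eta=\varepsilon/n$, and let $\chi_i$ be 0 on $X$ and 1 on $Y$. In the instance from (1), substitute

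$$y_i'=\eta(y_i+i)+\chi_i.$$

The objective is only rescaled, and the new desired values $\eta i+\chi_i$ are increasing. The gap for edge $ij$ becomes $1+\eta(1+j-i)\in[1,1+\varepsilon]$.

The optimum has $y_i\in[-1,0]$ on $X$ and $y_i\in[0,1]$ on $Y$, so $y'$ is nondecreasing. Adding the ordering constraints therefore leaves the optimum unchanged. ∎
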